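# Online Ranking with Out-of-Order Human Verification: Minimax Regret and the Price of First-Come First-Served

Claude

*Autonomous unpublished manuscript*

## Abstract

Platforms that rank items from user reviews rely on human verifiers, who can check only a fraction of what arrives. A recent model of this process verifies the reviews of each item first-come first-served (FCFS). We determine what that convention costs. Suppose there are $K$ items, the horizon is $T$, the verification rate is $\mu$, each review is unfair with probability at most $\phi$, and the verifier may skip $S$ reviews. For a broad class of position weights, the minimax regret is, up to constants,

$$\min\Big\{T,\ \sqrt{KT}+\min\Big\{\phi T,\ \sqrt{\phi KT/\mu}+T\sqrt{K/(S+\mu T)}\Big\}\Big\}.$$

In particular, FCFS can raise the regret from $\sqrt{KT}$ to $K^{1/3}T^{2/3}$. If the attacker must fix its behavior in advance, the regret falls by at most a factor $O(\log^{3/2}T)$. We show that the exponent $3/2$ is exact, using a connection with private continual counting.

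## 1 Introduction

Rankings built from reviews are exposed to manipulation, and some platforms respond by having people verify the reviews. Anonymous (n.d.), which we call the source paper, models this as a learning problem coupled to an overloaded queue. Its scheduling policies choose which item to verify next. Within an item, reviews are served in arrival order, as a guard against selection bias.

Does the order within an item matter? At first sight it should not, since every verification returns one independent sample of the item's quality. However, the order determines what the verified reviews say about the *unverified* ones. A random sample measures how much the remaining reviews have been distorted. An overloaded FCFS verifier sees only the beginning of each queue, and the attacker can behave differently afterwards.

Our main contribution is the minimax regret for every amount of permitted skipping (Theorems 1 and 2). Under FCFS, no way of combining verified and unverified reviews improves the worst-case order over using the better of the two sources alone. When the order is free, the same verifier acts as if it were $1/\phi$ times faster.

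Our second contribution concerns attacks fixed in advance. The operator can then try to replace random verification by random timing of each item's exposure. This saves at most a factor $O(\log^{3/2}T)$ (Theorem 3). In an explicit regime, the saving is exactly of order $\log^{3/2}T/\sqrt{\log\log T}$ (Theorem 4).

Section 2 discusses earlier work and Section 3 defines the model. Section 4 gives the algorithm and the matching bounds, Section 5 treats attacks fixed in advance, and Section 6 concludes. All proofs are in Appendix A.

## 2 Related Work

The source paper proves gap-dependent logarithmic bounds for elimination algorithms, all of which use FCFS within each item. We study worst-case regret, and our lower bounds apply to every such policy. Golrezaei et al. (2023) study ranking with fake users and no verifier. Rangi et al. (2022) and Shi (2026) give corrupted bandits a verification budget. Lykouris & Weng (2024) study learning with a congested human review queue.

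Correcting cheap observations with a random audit is classical (Neyman, 1938) and underlies prediction-powered inference (Angelopoulos et al., 2023). Ao et al. (2026) use it to select the best arm. The closest regret result is that of Lee & Kosorok (2026), for contextual bandits with audited surrogates. With $\mu T$ audits, their main bound has order $\sqrt{KT/\mu}$ up to logarithms. They also separate audit decisions made before and after seeing the surrogate. We obtain the sharp dependence on $\phi$ without logarithmic loss, and our separation concerns the order of service.

Our algorithm combines the Tsallis regularizer (Audibert & Bubeck, 2009; Zimmert & Seldin, 2021), square-root query probabilities (Avner et al., 2012), per-item buffers (Joulani et al., 2013), and a mini-batch variance analysis (Dekel et al., 2012). Lemma 2 follows the lower-bound method of Audibert et al. (2014).

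Section 5 draws on private continual counting. The attack is the Gaussian version of the binary tree mechanism (Dwork et al., 2010; Chan et al., 2011), with adaptivity handled as in Denisov et al. (2022). Bairaktari et al. (2026) proved that the $\log^{3/2}$ error of that mechanism is optimal; see also Harrison & Leeman (2026). From Bairaktari et al. we take the idea of comparing maxima over subtrees. Lemma 3 turns it into an explicit estimator with Gaussian tails. Random timing against an arbitrary bounded sequence also appears in selective prediction (Drucker, 2013; Qiao & Valiant, 2019).

## 3 Model and Objective

We use the single-verifier model of the source paper and make the order of service a decision. Throughout, $K\ge2$, $T\ge3$ and $\mu,\phi\in(0,1]$. The letters $c$ and $C$ denote positive universal constants.

### 3.1 Problem Formulation

**Ranking System.** Item $k\in[K]$ has unknown quality $\beta_k\in[0,1]$. The positions have weights $\alpha_1\ge\dots\ge\alpha_K\ge0$ summing to one. We identify a ranking with its exposure vector $a$, a permutation of $\alpha$. Let $\mathcal P$ be the convex hull of these vectors. Every $x\in\mathcal P$ is the mean of a random ranking.

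**Customer Behavior.** Customers arrive as a Poisson process of rate one. A customer arriving at time $t$ selects item $k$ with probability $a_k(t)$ and creates a review $(X,F,Y)$. The true value $X\sim\mathrm{Ber}(\beta_k)$ and the unfairness flag $F\sim\mathrm{Ber}(\phi_k)$ are independent, and $\phi_k\le\phi$. The posted value $Y$ equals $X$ if $F=0$, and is a fresh $\mathrm{Ber}(q_k(t))$ variable if $F=1$. The operator sees $k$ and $Y$.

**Attacks.** An attack is *scheduled* if every $q_k$ is a fixed function of time. It is *reactive* if $q_k(t)$ may also depend on past arrival times, selected items and rankings, and on the earlier reviews of item $k$. The reactive attack in our lower bound uses only the item's review count.

**Human Verification.** An idle verifier may take a waiting review. It works without interruption for an independent exponential time of rate $\mu$ and then reveals $(X,F)$.

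### 3.2 Policies and Objective

A policy chooses rankings and verifications from the observed history. It may randomize and idle, and it knows $\alpha,\mu,\phi$ and $T$.

A review is *skipped* if it is still waiting although a later review of the same item has been taken. Discarded reviews count as waiting forever. A policy has *skip budget* $S\in[0,\infty]$ if at most $S$ reviews are skipped at any time. Thus $S=0$ means FCFS within each item, with arbitrary scheduling across items.

Let $\mathrm{gap}(x)=\max_{y\in\mathcal P}\langle\beta,y-x\rangle$ and

$$Reg(T)=\mathbb E\int_0^T\mathrm{gap}(a(t))\,dt .$$

Let $R_S^{\rm re}$ be the infimum, over policies with skip budget $S$, of the supremum of $Reg(T)$ over all $\beta$, all $\phi_k\le\phi$ and all reactive attacks. Define $R_S^{\rm sch}\le R_S^{\rm re}$ in the same way for scheduled attacks. Our results compare both with

$$\Phi_S=\min\Big\{T,\ \sqrt{KT}+\min\Big\{\phi T,\ \sqrt{\frac{\phi KT}{\mu}}+T\sqrt{\frac{K}{S+\mu T}}\Big\}\Big\}.$$

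## 4 Algorithms and Regret Bounds

We first describe the algorithm, then bound its regret, and finally show that the bound is tight.

### 4.1 Block Audit Algorithm

The algorithm has a batch size $b$, a number of rounds $N$ and a step size $\eta$. It ignores the content of a review until it *reads* it in step 2. Round $r=1,\dots,N$ proceeds as follows.

1. Compute $x=x_r=\arg\min_{y\in\mathcal P}\ \eta\sum_{s<r}\langle\hat\ell_s,y\rangle-2\sum_k\sqrt{y_k}$.
2. Serve the next $b$ customers with independent rankings of mean $x$. If $n_k$ of them select item $k$, read the $n_k$ oldest unread reviews of that item. These form its *block*.
3. For each $k$ with $n_k\ge1$, set $w_k=\max\{n_k,(b-1)\sqrt{Kx_k}\}$. With probability $n_k/w_k$, verify one uniformly chosen review of the block, with values $(X_k^*,Y_k^*)$. Display a fresh ranking of mean $x$ until these verifications finish.
4. Set
$$\hat\ell_{r,k}=\frac1{bx_k}\Big[\sum_{\text{block of }k}(2-Y)+w_k(Y_k^*-X_k^*)\Big],$$
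omitting the last term if no review of item $k$ was verified.

After round $N$, display a ranking of mean $\frac1N\sum_rx_r$.

At most $bN$ reviews are ever skipped. For $b=1$, every review that is read is verified, so the algorithm is FCFS.

### 4.2 Regret Analysis

**Theorem 1.** *For all position weights and all $S$, we have $R_S^{\rm re}\le C\,\Phi_S$.*

The correction in step 4 is nonzero only for unfair reviews, so its variance is proportional to $\phi$. The choice of $w_k$ and the offset $2$ keep the estimate from being too negative. This removes the need for forced exploration. The term $\phi T$ comes from running the algorithm without verification.

### 4.3 Lower Bound

A lower bound must depend on $\alpha$, because equal weights give zero regret. Define

$$\kappa=\max_{1\le j\le(K+2)/4}\ j(\alpha_j-\alpha_{2j}).$$

This is bounded below independently of $K$ for each of the following:

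- geometric weights with a fixed ratio;
- linear weights $\alpha_i\propto K+1-i$;
- power laws $\alpha_i\propto i^{-s}$ with fixed $s>0$, $s\ne1$;
- equal weights on at most a third of the positions.

For $s=1$, $\kappa$ has order $1/\log K$.

**Theorem 2.** *For all position weights and all $S$, we have $R_S^{\rm re}\ge c\,\kappa\,\Phi_S$.*

When $\kappa$ is bounded below, Theorems 1 and 2 give $R_S^{\rm re}\asymp\Phi_S$. The two extreme cases are

$$R_0^{\rm re}\asymp\min\big\{T,\ \sqrt{KT}+\phi T,\ \sqrt{KT/\mu}\big\},$$

$$R_\infty^{\rm re}\asymp\min\big\{T,\ \sqrt{KT}+\phi T,\ \sqrt{KT(1+\phi/\mu)}\big\}.$$

Under FCFS, it is therefore optimal either to ignore the verifier or to ignore every unverified review. With free order, $\mu\ge\phi$ already gives the rate $\sqrt{KT}$ of a system without manipulation. The verifier only has to keep pace with the unfair reviews, even though it cannot recognize them in advance.

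A budget $S=\min\{T,\mu T/\phi\}$ gives the full benefit. For $T\ge K$ and $\phi=\mu=(K/T)^{1/3}$, the regret has order $T\sqrt{K/(S+\mu T)}$ for all $S\le T$. It falls from $K^{1/3}T^{2/3}$ to $\sqrt{KT}$ as $S$ grows.

## 5 Attacks Fixed in Advance

The attacker in Theorem 2 changes its behavior after a set number of reviews. A scheduled attacker does not know when that review will arrive, because the operator controls exposure. It can nevertheless do almost as well.

**Theorem 3.** *For all position weights and all $S$,*

$$R_S^{\rm sch}\ge c\,\kappa\,\max\big\{\sqrt{K\alpha_K},\ (\log T)^{-3/2}\big\}\,\Phi_S .$$

The polynomial price of FCFS therefore persists under scheduled attacks. If $K\alpha_K$ is bounded below, as for power laws with $s<1$, only a constant is lost. In general, the exponent $3/2$ cannot be reduced.

**Theorem 4.** *Let $\alpha=(1,0,\dots,0)$, $\mu=T^{-1/2}$, $\log^3T\le K\le T^{0.01}$ and $\phi=\sqrt K\,T^{-1/4}$. For all sufficiently large $T$,*

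$$R_0^{\rm re}\asymp\sqrt K\,T^{3/4},\qquad R_0^{\rm sch}\asymp\sqrt K\,T^{3/4}\,\frac{\sqrt{\log\log T}}{\log^{3/2}T}.$$

To see why timing helps, let $g_k(t)=\phi_k(q_k(t)-\beta_k)$. For a verified review, $Y-X$ has mean $g_k(t)$. For an unverified review, $Y$ has mean $g_k(t)+\beta_k$. Under FCFS, the quality thus appears as a single jump in an unknown function whose range has length at most $\phi$. The jump is located where verification stops. Our policy randomizes this location and estimates the size of the jump.

## 6 Conclusion

The order in which one item's reviews are verified can change the polynomial rate of regret. We determined the trade-off between skipping and regret, and the exact power of the logarithm that can be saved against scheduled attacks.

Our bounds do not determine the sharp dependence on $\alpha$ when $\kappa$ is small. For scheduled attacks they leave a gap of up to $\log^{3/2}T$ in general. Unknown $\phi$ and heterogeneous verifiers are natural next cases.

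## References

Angelopoulos, Bates, Fannjiang, Jordan, and Zrnic. Prediction-powered inference. *Science*, 2023.

Anonymous. Online ranking with unfair feedback and human verification: Hierarchical elimination and regret bounds. Manuscript under review, n.d.

Ao, Chen, Gao, Li, and Simchi-Levi. Designing service systems from textual evidence. arXiv:2601.21471, 2026.

Audibert and Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

Audibert, Bubeck, and Lugosi. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 2014.

Avner, Mannor, and Shamir. Decoupling exploration and exploitation in multi-armed bandits. *ICML*, 2012.

Bairaktari, Dahl, and Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.

Chan, Shi, and Song. Private and continual release of statistics. *ACM TISSEC*, 2011.

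Dekel, Gilad-Bachrach, Shamir, and Xiao. Optimal distributed online prediction using mini-batches. *JMLR*, 2012.

Denisov, McMahan, Rush, Smith, and Thakurta. Improved differential privacy for SGD via optimal private linear operators on adaptive streams. *NeurIPS*, 2022.

Drucker. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*, 2013.

Dwork, Naor, Pitassi, and Rothblum. Differential privacy under continual observation. *STOC*, 2010.

Golrezaei, Manshadi, Schneider, and Sekar. Learning product rankings robust to fake users. *Operations Research*, 2023.

Harrison and Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, 2026.

Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 1964.

Joulani, György, and Szepesvári. Online learning under delayed feedback. *ICML*, 2013.

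Lee and Kosorok. The surrogate is not the reward: Post-surrogate primary-outcome acquisition in contextual bandits. arXiv:2610.06610, 2026.

Lykouris and Weng. Learning to defer in congested systems. arXiv:2402.12237, 2024.

Neyman. Contribution to the theory of sampling human populations. *JASA*, 1938.

Qiao and Valiant. A theory of selective prediction. *COLT*, 2019.

Rangi, Tran-Thanh, Xu, and Franceschetti. Saving stochastic bandits from poisoning attacks via limited data verification. *AAAI*, 2022.

Shi. Communication-corruption coupling and verification in cooperative multi-objective bandits. arXiv:2601.11924, 2026.

Zimmert and Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

## A Proofs

### A.1 Proof of Theorem 1

Put $\ell_k=2-\beta_k$ and $\xi_r=\hat\ell_r-\ell$. Every $x_r$ has positive coordinates, because $\mathcal P$ contains the uniform vector and the square root has infinite slope at zero.

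**Lemma 1.** *If $\eta\sqrt{x_{r,k}}\,\xi_{r,k}\ge-1/2$ for all $r$ and $k$, then every $x^*\in\mathcal P$ satisfies*

$$\sum_{r=1}^N\langle\hat\ell_r,x_r-x^*\rangle\le1+\frac{2\sqrt K}{\eta}+2\eta\sum_{r,k}x_{r,k}^{3/2}\xi_{r,k}^2 .$$

*Proof.* The regularizer has Bregman divergence $D(y,x)=\sum_k(\sqrt{y_k}-\sqrt{x_k})^2/\sqrt{x_k}$. Let $V_r$ be the objective minimized by $x_r$, for $r\le N+1$. First-order optimality gives

$$V_{r+1}(x_{r+1})\ge V_r(x_r)+D(x_{r+1},x_r)+\eta\langle\hat\ell_r,x_{r+1}\rangle .$$

Sum over $r$ and use $V_{N+1}(x_{N+1})\le V_{N+1}(x^*)$. The left side of the lemma is then at most

$$\frac{2\sqrt K}\eta+\langle\ell,x_1-x_{N+1}\rangle+\sum_r\Big[\langle\xi_r,x_r-x_{r+1}\rangle-\frac{D(x_{r+1},x_r)}\eta\Big].$$

The middle term is at most one. In a single coordinate of the bracket, write $x=x_{r,k}$, $\xi=\xi_{r,k}$ and $\sqrt{x_{r+1,k}}=\sqrt x+d$. Its contribution is

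$$-2\xi\sqrt x\,d-\Big(\xi+\frac1{\eta\sqrt x}\Big)d^2\le\frac{\eta x^{3/2}\xi^2}{1+\eta\sqrt x\,\xi}\le2\eta x^{3/2}\xi^2.\qquad\square$$

**The estimator.** Reviews of each item are read in arrival order. Hence neither the algorithm's actions nor the posted values it has read depend on the content of an unread review. We may therefore generate each pair $(X,F)$ at the moment the review is read. Condition on the earlier rounds and write $x=x_r$.

Given the block, each of its reviews is verified with probability $1/w_k$. So $\hat\ell_{r,k}$ has conditional mean $\sum(2-X)/(bx_k)$. This quantity has mean $\ell_k$ and variance at most $4/(bx_k)$.

The conditional variance of $\hat\ell_{r,k}$ is at most $w_k\sum F/(bx_k)^2$. Since $n_k\sim\mathrm{Bin}(b,x_k)$,

$$\mathbb E\Big[w_k\sum F\Big]\le\phi\,\mathbb E[w_kn_k]\le\phi\big(bx_k+b^2x_k^2+b^2x_k\sqrt{Kx_k}\big).$$

Set $v=1/b+\phi$. Using $\sum_k\sqrt{x_k}\le\sqrt K$, we obtain

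$$\sum_kx_k^{3/2}\,\mathbb E\xi_{r,k}^2\le\frac{5\sqrt K}b+\phi(1+\sqrt K)\le5\sqrt K\,v .$$

For a nonempty block, the bracket in step 4 is at least $n_k-w_k\ge-b\sqrt{Kx_k}$. For an empty block it is zero. Hence $\sqrt{x_k}\,\xi_{r,k}\ge-\sqrt K-2\ge-3\sqrt K$.

**The regret.** Suppose $Nv\ge K$ and take $\eta=1/(6\sqrt{Nv})$. Lemma 1 applies and gives $\sum_r\mathbb E\,\mathrm{gap}(x_r)\le15\sqrt{KNv}$.

A round has one verification if $b=1$. If $b\ge2$, the expected number is at most $\frac b{b-1}\sum_k\sqrt{x_k/K}\le2$. Each ranking in a round is independent of the time for which it is displayed. Round $r$ therefore costs at most $(b+2/\mu)\,\mathbb E\,\mathrm{gap}(x_r)$. The final ranking costs at most $\frac TN\sum_r\mathbb E\,\mathrm{gap}(x_r)$. For $N=\lceil\mu T\rceil$ and $b\le1/\mu$, this gives

$$Reg(T)\le60\sqrt{KNv}/\mu.\tag{1}$$

If $\phi\mu T\ge K$, then $Nv\ge K$ and $N\le2\mu T$. Choose $b=\max\{1,\lfloor\min(S/N,1/\mu)\rfloor\}$. This respects the skip budget and satisfies $1/b\le2\mu+8\mu T/(S+\mu T)$. Then (1) becomes

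$$Reg(T)\le C\Big(\sqrt{KT}+\sqrt{\phi KT/\mu}+T\sqrt{K/(S+\mu T)}\Big).\tag{2}$$

**Without verification.** Take $b=1$, $N=\lceil T\rceil$ and $\eta=1/(6\sqrt N)$, and omit step 3. Then $\xi_{r,k}\ge-2$. Conditionally on the earlier rounds, $\mathbb E\xi_{r,k}^2\le8/x_{r,k}$ and $|\mathbb E\xi_{r,k}|\le\phi$. Lemma 1 gives $\sum_r\mathbb E\,\mathrm{gap}(x_r)\le C\sqrt{KN}+2\phi N$, and so

$$Reg(T)\le C(\sqrt{KT}+\phi T).\tag{3}$$

If $\phi\mu T<K$, the inner minimum in $\Phi_S$ equals $\phi T$, so (2) is not needed. The theorem follows from (2), (3) and $Reg(T)\le T$. $\square$

### A.2 Proof of Theorem 2

Fix a policy and an index $j$ attaining $\kappa$. For each $A\subseteq[K]$ we will specify an environment with $\beta_k=\frac12+\varepsilon\mathbf 1\{k\in A\}$. Let $P_A$ be the law of the operator's history up to time $T$, and write $A+k=A\cup\{k\}$.

For $|A|=j-1$, let $\operatorname{avg}_k$ denote the average over $k\notin A$. There are $K-j+1\ge\max\{K/2,3j-1\}$ such items.

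**Lemma 2.** *If $\operatorname{avg}_k\mathrm{TV}(P_A,P_{A+k})\le1/6$ for all $A$ of size $j-1$, then some environment has $Reg(T)\ge\kappa\varepsilon T/6$.*

*Proof.* Let $|B|=j$, and let $\mathrm{top}_i$ be the set of items in the first $i$ positions. By summation by parts, the regret rate in environment $B$ is

$$\varepsilon\sum_{i<K}(\alpha_i-\alpha_{i+1})\big(\min(i,j)-|B\cap\mathrm{top}_i|\big)\ \ge\ \varepsilon(\alpha_j-\alpha_{2j})\,|B\setminus\mathrm{top}_{2j-1}|.$$

At any time, $\operatorname{avg}_kP_A(k\in\mathrm{top}_{2j-1})\le\frac{2j-1}{3j-1}\le\frac23$. Hence $\operatorname{avg}_kP_{A+k}(k\notin\mathrm{top}_{2j-1})\ge\frac16$. Averaging over $A$ gives $\mathbb E|B\setminus\mathrm{top}_{2j-1}|\ge j/6$ for uniformly random $B$. Integrate over time. $\square$

We verify the hypothesis with $\varepsilon=c\varepsilon_i$, for a small constant $c$ and each of

$$\varepsilon_1=\min\Big\{1,\sqrt{\tfrac KT}\Big\},\quad\varepsilon_2=\min\Big\{\phi,\sqrt{\tfrac{\phi K}{\mu T}}\Big\},\quad\varepsilon_3=\min\Big\{\phi,\sqrt{\tfrac K{S+\mu T}}\Big\}.$$

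This suffices because $\Phi_S\le T(\varepsilon_1+\varepsilon_2+\varepsilon_3)$. We use the chain rule, the inequalities of Pinsker and Jensen, and the bound $\mathrm{KL}(\mathrm{Ber}(x)\|\mathrm{Ber}(y))\le6(x-y)^2$ for $x,y\in[\frac14,\frac34]$.

**Case 1: limited traffic.** Set all $\phi_k=0$. The expected number of reviews is $T$, so $\operatorname{avg}_k\mathrm{KL}(P_A\|P_{A+k})\le12\varepsilon^2T/K$. Thus $\varepsilon=c\varepsilon_1$ works.

From now on, every item has $\phi_k=p:=\phi/2$, and $\varepsilon\le p/4$. Items outside $A$ use $q=\frac12$. Define

$$q^\circ=\tfrac12-\varepsilon(1-p)/p\in[\tfrac14,\tfrac12].$$

An item in $A$ that uses $q^\circ$ posts fair coins, exactly like an item outside $A$.

**Case 2: limited verification.** Let the items in $A$ always use $q^\circ$. Then only verifications contribute to the divergence. The two laws of a complete review have divergence at most $6\varepsilon^2+6p(\varepsilon/p)^2\le12\varepsilon^2/p$. Each value of $Y$ has probability $\frac12$, so the conditional laws of $(X,F)$ given either value have divergence at most $24\varepsilon^2/p$.

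The expected number of completed verifications is at most $\mu T$. Hence $\operatorname{avg}_k\mathrm{KL}(P_A\|P_{A+k})\le48\varepsilon^2\mu T/(pK)$, and $\varepsilon=c\varepsilon_2$ works.

**Case 3: limited skipping.** We may assume $S<\infty$. Set $M=\lfloor24(S+\mu T)/K\rfloor$. Each item in $A$ uses $q=\frac12$ for its first $M$ reviews and $q^\circ$ afterwards.

Number each item's reviews in arrival order. Let $f_k$ be the largest index of a review of item $k$ verified by time $T$, or zero if there is none. At the last completion before $T$, each of the first $f_k$ reviews is either verified or skipped. Therefore

$$\mathbb E\sum_kf_k\le S+\mu T,\tag{4}$$

and Markov's inequality gives $\operatorname{avg}_kP_A(f_k>M)\le1/12$.

Fix $k\notin A$. Consider the *censored* experiment in which verifying a review of item $k$ beyond the $M$-th returns a blank, after which the policy continues in any fixed way. Write $\tilde P$ for its laws. The censored and original experiments agree on histories without a blank, so

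$$\mathrm{TV}(P_A,P_{A+k})\le\mathrm{TV}(\tilde P_A,\tilde P_{A+k})+\tilde P_A(\text{a blank occurs}).\tag{5}$$

The last term equals $P_A(f_k>M)$. In both censored experiments, the later reviews of item $k$ reveal only fair coins. The experiments thus differ only in the law of the first $M$ true values, and their divergence is at most $6M\varepsilon^2$. Hence $\varepsilon=c\varepsilon_3$ works. $\square$

### A.3 Proof of Theorem 3

The attacks in Cases 1 and 2 are scheduled. We give two replacements for Case 3, with the same $M$ and $p$.

**One switch.** Suppose $\alpha_K>0$. Let the items in $A$ switch from $q=\frac12$ to $q^\circ$ at time $t_0=200M/\alpha_K$. Censor the reviews of item $k$ that arrive after $t_0$.

If $t_0\ge T$, no blank occurs. Otherwise, a blank requires that $f_k>M$ or that item $k$ receives fewer than $M$ reviews by time $t_0$. That number of reviews dominates a Poisson variable of mean $200M$, so the second event has probability at most $1/50$.

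The average divergence between the censored experiments is at most $12\varepsilon^2t_0/K$. By (5), Lemma 2 applies with $\varepsilon=c\sqrt{K\alpha_K}\,\varepsilon_3$.

**Tree noise.** Divide $[0,T]$ into $2^L$ equal cells, where $100T^3\le2^L<200T^3$. Put $s=1/(8(L+1))$. Independently for each item, attach independent variables $Z_I\sim\mathcal N(0,s^2)$ to all dyadic intervals $I$ of cells, including single cells. Set $G(i)=\sum_{I\ni i}Z_I$.

In cell $i$, the item uses $q=\frac12+G(i)$, clipped to $[0,1]$, whether or not it lies in $A$. This is a mixture of scheduled attacks, so a lower bound against it is a lower bound on $R_S^{\rm sch}$.

Fix $k\notin A$, let $G$ be its process, and censor as in Case 3. Two customers share a cell with probability at most $T^2/2^{L+1}$. Also,

$$\Pr(\max_i|G(i)|>1/4)\le2^{L+1}e^{-2(L+1)}\le2^{-L}.$$

Call the union of these two events *bad*. It has probability at most $1/(100T)$.

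Let $\tau$ be the cell of the $M$-th review of item $k$. Take $\tau=0$ if $M=0$, and $\tau=2^L$ if that review does not arrive. Define

$$H(i)=G(i)+\theta\,\mathbf 1\{i>\tau\},$$

where $\theta=0$ in environment $A$ and $\theta=\varepsilon(1-p)/p$ in environment $A+k$.

Outside the bad event, the first $M$ reviews use $q=\frac12+H(i)$, and later reviews post $Y\sim\mathrm{Ber}(\frac12+pH(i))$. Let $Q_A$ and $Q_{A+k}$ be the censored experiments that always generate reviews by these two rules, clipping probabilities to $[0,1]$. By coupling, each is within total variation $1/(100T)$ of the corresponding $\tilde P$.

To bound their divergence, reveal $H(i)$ at the start of cell $i$, and reveal the first $M$ true values as they arrive. Let $\Sigma=\Gamma\Gamma^\top$ be the covariance of $G$, with $\Gamma$ lower triangular. Let $u_\tau$ be the vector $(\mathbf 1\{i>\tau\})_i$.

Given the past, $(\Gamma^{-1}H)_i$ is Gaussian with variance one and mean $\theta(\Gamma^{-1}u_\tau)_i$. This mean is determined by the past, since the first $i$ entries of $u_\tau$ are known when cell $i$ starts. By the chain rule, $H$ contributes at most $\frac12\theta^2\max_\tau u_\tau^\top\Sigma^{-1}u_\tau$ to the divergence.

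Write $\Sigma=s^2UU^\top$, where the columns of $U$ are the indicators of dyadic intervals. A suffix is a disjoint union of at most $L+1$ such intervals, so $u_\tau=Uz$ with $\|z\|^2\le L+1$. Since $U^\top(UU^\top)^{-1}U$ is an orthogonal projection, $u_\tau^\top\Sigma^{-1}u_\tau\le(L+1)/s^2$.

The only other contribution comes from the first $M$ true values. In either direction, therefore,

$$\mathrm{KL}(Q_A,Q_{A+k})\le6M\varepsilon^2+C(\varepsilon/\phi)^2\log^3T.\tag{6}$$

Take $\varepsilon=c\,\varepsilon_3(\log T)^{-3/2}$. For small $c$, (5) and (6) give

$$\operatorname{avg}_k\mathrm{TV}(P_A,P_{A+k})\le\tfrac1{12}+\tfrac1{50}+\tfrac1{20}<\tfrac16,$$

and Lemma 2 applies. $\square$

### A.4 Proof of Theorem 4

Here $\kappa=1$ and $\phi T=\sqrt{KT/\mu}=\sqrt K\,T^{3/4}$. The reactive rate thus follows from Theorems 1 and 2. Write $\Lambda=\log T$ and $\varepsilon_*=\phi\sqrt{\log\Lambda}/\Lambda^{3/2}$. We show that $R_0^{\rm sch}\asymp\varepsilon_*T$.

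**Lower bound.** Use the tree noise with $A=\emptyset$, $\varepsilon=c\varepsilon_*$ and $M=\lceil\varepsilon^{-2}\rceil$. The derivation of (6) holds for any $M$.

Fix a time $t$. Let $E_k$ be the event that item $k$ is ranked first at time $t$ or that $f_k>M$. Censoring does not change its probability. By (4), for large $T$,

$$\operatorname{avg}_kQ_\emptyset(E_k)\le\frac1K+\frac{\varepsilon^2}{\phi^2}+\frac1{100T}\le\Lambda^{-2},$$

where each $Q_\emptyset$ is censored at the item $k$ in question.

Let $y=\operatorname{avg}_kQ_{\{k\}}(E_k)$. Data processing, convexity of the divergence and (6) give

$$2y\log\Lambda-\log2\le12+Cc^2\log\Lambda.$$

Thus $y\le1/4$ for small $c$ and large $T$. On average over $k$, the best item is ranked first at time $t$ with probability at most $1/2$. The regret is therefore at least $\varepsilon T/2$.

The upper bound rests on the following estimator.

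**Lemma 3.** *Let $n=6^L$. There is an estimator $\hat\theta$, depending on $\phi$, an index $\tau$ and values $(\hat h(i))_{i\ne\tau}$, with the following property. Fix $g\in\mathbb R^n$ with $\max g-\min g\le\phi$, and let $0<\lambda\le\sqrt L/100$. For $\tau$ uniform on $[n]$, with probability at least $1-4e^{-\lambda^2/2}$, all $\hat h,\theta,\zeta$ satisfy*

$$\max_{i\ne\tau}\big|\hat h(i)-g(i)-\theta\mathbf 1\{i>\tau\}\big|\le\zeta\quad\Longrightarrow\quad|\hat\theta-\theta|\le4\zeta+\frac{2200\,\lambda\phi}{L^{3/2}}.$$

*Proof.* Arrange $[n]$ in order as the leaves of a 6-ary tree. At each level $l=1,\dots,L$, the path to $\tau$ takes an independent uniform child $c_l\in\{1,\dots,6\}$. Let $m_1,\dots,m_6$ be the maxima of $g$ over the six children available at that level, and set

$$u_l=(m_3-m_1)-(m_6-m_4).$$

This is determined by $c_1,\dots,c_{l-1}$. Put $\sigma_l=1$ if $c_l=2$, $\sigma_l=-1$ if $c_l=5$, and $\sigma_l=0$ otherwise. Let $J=\{l:\sigma_l\ne0\}$.

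For $l\in J$, children $1,3,4,6$ do not contain $\tau$. From the maxima $\hat m_i$ of $\hat h$ over these children, compute

$$Z_l=\sigma_l\big[(\hat m_3-\hat m_1)-(\hat m_6-\hat m_4)\big].$$

If $c_l=2$, the jump shifts children $3$, $4$ and $6$ but not child $1$. If $c_l=5$, it shifts only child $6$ among these four. In both cases,

$$|Z_l-\theta-\sigma_lu_l|\le4\zeta.\tag{7}$$

Set $\rho=200\phi/L$, and let $\psi$ clip its argument to $[-2\rho,2\rho]$. Following Huber (1964), let $\hat\theta$ be the zero of smallest absolute value of the continuous nonincreasing function $\Psi(y)=\sum_{l\in J}\psi(Z_l-y)$.

Call level $l$ *rough* if $|u_l|>\rho$. At a rough level, some child's maximum is more than $\rho/2$ below its parent's. Designate one such child; the path enters it with conditional probability $1/6$. Maxima never increase along the path and fall by at most $\phi$ in total. So the path enters a designated child at most $2\phi/\rho=L/100$ times.

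Three applications of Azuma's inequality now show that, with probability at least $1-4e^{-\lambda^2/2}$,

$$\frac{\#\{\text{rough levels}\}}6\le\frac L{100}+\lambda\sqrt L,\qquad|J|\ge\frac L3-\lambda\sqrt L,\qquad\Big|\sum_l\sigma_l\psi(u_l)\Big|\le2\rho\lambda\sqrt L.$$

On this event, at least $0.32L-0.12L=L/5$ levels in $J$ are not rough. Put $d=11\rho\lambda/\sqrt L\le\rho$. At those levels, $\psi(\sigma_lu_l-d)=\psi(\sigma_lu_l)-d$. Since $\psi$ is odd and nondecreasing, (7) gives

$$\Psi(\theta+4\zeta+d)\le\sum_{l\in J}\psi(\sigma_lu_l-d)\le2\rho\lambda\sqrt L-\frac{dL}5<0.$$

Symmetrically, $\Psi(\theta-4\zeta-d)>0$. Hence $|\hat\theta-\theta|\le4\zeta+d$. $\square$

**Upper bound.** Let $L=\lfloor0.01\log_6T\rfloor$ and $n=6^L\le T^{0.01}$. To *show* an item means to rank it first. The policy has three stages.

*Stage 1: collect reviews.* Give each item in turn, starting with item 1, $n+1$ consecutive slots of length $T^{0.6}$. Set $\tau_1=1$, and draw $\tau_k$ uniformly from $[n]$ for $k\ge2$.

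In slots $i<\tau_k$ of item $k$, show it to each customer independently with probability $T^{-0.3}$, and otherwise show item 1. In slots $i\ge\tau_k$, always show item $k$. Call slot $\tau_k$ the *buffer*, and do not use the contents of its reviews before Stage 3. This stage costs at most $2T^{0.62}$.

Let $\bar g_k(i)$ be the average of $g_k(t)=\phi_k(q_k(t)-\beta_k)$ over slot $i$ of item $k$. Because the attack is scheduled, this sequence does not depend on $\tau_k$. Its entries have absolute value at most $\phi$ and lie in an interval of length $\phi$. Summing over the reviews of item $k$ in slot $i$, define

$$\hat h_k(i)=T^{-0.3}\sum(Y-X)\quad(i<\tau_k),\qquad\hat h_k(i)=T^{-0.6}\sum Y\quad(i>\tau_k).$$

Given $\tau_k$, these have means $\bar g_k(i)+\beta_k\mathbf 1\{i>\tau_k\}$.

Let $\zeta=\phi T^{-0.01}$. The first sum is a difference of two Poisson variables with means at most $\phi T^{0.3}$. The second is Poisson with mean at most $T^{0.6}$. Since $\phi\ge T^{-1/4}$, Poisson tail bounds show that each $\hat h_k(i)$ is within $\zeta$ of its mean, except with probability $4\exp(-cT^{0.03})$.

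Let $\mathcal G$ be the event that all these bounds hold and every buffer contains at least $\lceil\mu T\rceil$ reviews. For large $T$, $\Pr(\mathcal G^c)\le1/T$, so $\mathcal G^c$ contributes at most one to the regret. On $\mathcal G$, the preliminary estimate $\tilde\beta_k=\hat h_k(n+1)$ is within $2\phi$ of $\beta_k$.

*Stage 2: verify the prefixes.* For each $k\ge2$, verify in arrival order all reviews from slots $i<\tau_k$. They form a prefix of the queue, so nothing is skipped. The expected duration is at most $KnT^{0.3}/\mu\le T^{0.82}$. Meanwhile, show the item with the largest $\tilde\beta_k$. The expected cost on $\mathcal G$ is at most $4\phi T^{0.82}$.

For each $k\ge2$, apply Lemma 3 to $\hat h_k$. Project the result onto $[\tilde\beta_k-2\phi,\tilde\beta_k+2\phi]$ to obtain $\hat\beta_k$, and set $e_k=|\hat\beta_k-\beta_k|$. On $\mathcal G$, the projection does not increase the error, and $e_k\le4\phi$.

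Choose $\lambda$ so that $4e^{-\lambda^2/2}=\Lambda^{-5}$, which is admissible for large $T$. Lemma 3 gives

$$\Pr(\mathcal G\cap\{e_k>C\varepsilon_*\})\le\Lambda^{-5}.$$

*Stage 3: learn on a shortlist.* Let $K'=\lceil K/\Lambda^3\rceil$. Keep item 1 and the $K'$ other items with the largest $\hat\beta_k$.

If a best item $k^*$ is omitted, each of those $K'$ items satisfies $\beta_{k^*}-\beta_k\le e_{k^*}+e_k$. Average this inequality over the $K'$ items, and bound the errors exceeding $C\varepsilon_*$ by their sum over all items $k\ge2$. This gives

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\Big(\beta_{k^*}-\max_{k\text{ kept}}\beta_k\Big)\Big]\le2C\varepsilon_*+4\phi\Lambda^{-5}\Big(1+\frac K{K'}\Big)=O(\varepsilon_*).$$

Run Block Audit on the shortlist with $b=1$ and $N=\lceil\mu T\rceil$, treating all unverified reviews as unread. This is FCFS. On $\mathcal G$, it reads only buffer reviews, whose true values are independent of $\mathcal G$ and of everything used so far.

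Since $K'+1\le3K/\Lambda^3\le N$, inequality (1) bounds its regret against the best kept item by

$$C\sqrt{(K'+1)T/\mu}=O(\phi T/\Lambda^{3/2}).$$

Finally, $\varepsilon_*T\ge T^{3/4}$ for large $T$, so the costs of all three stages sum to $O(\varepsilon_*T)$. $\square$
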